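\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ssq}{SS}

\title{\bf The coarsest g-formula for causal survival analyses: a scalar Markov chain and efficient Bayesian inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The g-formula identifies a counterfactual survival curve from a model for the whole confounder history. Chen, Hu and Li showed that it is enough to model the history of balancing scores and tailoring variables. We reduce this history to one number. A first-order Markov g-formula is exact for all outcome hazards if and only if its state determines the cumulative inverse probability weight. The state need not balance the confounders, contain the tailoring variables or be a Markov process, and the treatment need not be binary. We bound the bias of any other state from above and below, and give the dual characterization for all treatment mechanisms. We then construct a two-dimensional state that is exact whenever, in each period, one of two working models is correct. A finite-state version has a conjugate posterior. Under rate conditions on the working models, this posterior satisfies a Bernstein--von Mises theorem at the semiparametric efficiency bound, with no influence function correction and no smoothness assumption on the chain.
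\end{abstract}

\section{Introduction}\label{sec:intro}

When confounders respond to earlier treatment, the risk of an event under a hypothetical treatment strategy is identified by the g-formula \citep{Robins1986}. Its non-iterative implementation simulates confounders and outcomes forward in time, and therefore needs a model for every confounder given the entire past. It is natural to ask how much of this past can be discarded.

Building on \citet{Rosenbaum1983} and \citet{Achy2010}, \citet[Theorem 3]{Chen2024} proved that, for a binary treatment and a censored outcome, the confounders may be replaced by longitudinal balancing scores. The coarsest such score is the joint probability of receiving a treatment and remaining uncensored. Their formula still conditions on all past scores, all past treatments and all past values of the variables used to tailor the strategy, so its dimension grows with follow-up. To implement it, they compress the history into sums and lags and pool the periods, steps that their theorem does not cover. They also leave open the frequentist theory of their Bayesian estimator and the construction of a multiply robust version.

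Our first contribution is to determine exactly which reductions are valid. For an arbitrary summary of the history, we fit one-period transitions and multiply them as though the summary were Markov. The resulting formula is correct for all outcome hazards if and only if the summary determines the cumulative inverse probability weight (Theorem~\ref{thm:main}). This contains the theorem of \citet{Chen2024}, supplies a converse, and shows that a scalar chain suffices, even after pooling. It also covers random strategies for continuous treatments. We further characterize the summaries that are valid for all treatment mechanisms, and construct a two-dimensional summary that is sequentially doubly robust in the sense of \citet{Luedtke2017} and \citet{Rotnitzky2017}.

Several ingredients have precedents. Products of propensity scores were used as regressors, alongside the confounder history, by \citet{Bang2005} and \citet{Zhou2019}. That a Markov chain can reproduce the marginals of a non-Markov process goes back at least to \citet{Derman1966}. In off-policy evaluation, \citet{Chaudhari2024} use this fact with importance-weighted transitions, while \citet{Hao2024} study summaries that are Markov and determine the strategy. The sufficiency parts of our characterizations are counterparts of a principle known in that literature: an estimator can be consistent when its features represent only the occupancy ratio \citep{Uehara2020,vdL2026a} or only the action-value function \citep{Amortila2026}; see also \citet{vdL2026b} on calibrating the ratio. To our knowledge, the longitudinal converses, the two-sided bias bound and the sequentially robust state are new.

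Our second contribution is an inferential theory for the reduced formula. Bernstein--von Mises theorems are available for a point treatment under adjusted priors or posteriors \citep{Ray2020,Breunig2025}. For time-varying treatments, \citet{Schmidt2026} obtain one by adding the influence function correction of \citet{Yiu2025} to every draw. We show that no correction is needed once the state is chosen appropriately. The plug-in Dirichlet posterior of a finite chain is asymptotically normal, efficient and calibrated, although the Markov model behind it is generally false (Theorem~\ref{thm:bvm}).

Section~\ref{sec:setup} fixes notation and recalls the g-formula. Section~\ref{sec:markov} gives the identification results, and Section~\ref{sec:bayes} the Bayesian procedure and its theory. Section~\ref{sec:num} works through three examples, and Section~\ref{sec:dis} concludes. All proofs are in Appendix~\ref{app}.

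\section{Notation, assumptions and the classical g-formula}\label{sec:setup}

\subsection{Notation and setup}

Fix a target period $T$. For $t=0,\ldots,T-1$ we observe confounders $L_t$, a treatment $A_t$, a censoring indicator $C_{t+1}$ and an event indicator $Y_{t+1}$, in this order, until censoring or the first event. Here $C_0=Y_0=0$, and all variables take values in standard Borel spaces. Overlines denote histories, $X_t=(\overline L_t,\overline A_{t-1})$, and sums over $t$ run from $0$ to $T-1$ unless stated otherwise.

We work with three components of the observed law $P$, each regarded as specified at every history. The first is the conditional law of each $L_t$. The second is the \emph{joint score} $e_t(a|x)$, the density of $(A_t=a,C_{t+1}=0)$ given $X_t=x$ and $C_t=Y_t=0$, with respect to a $\sigma$-finite measure $\rmd a$. The third is the \emph{hazard}
\[
\lambda_t(x,a)=\bbP(Y_{t+1}=1|X_t=x,A_t=a,C_{t+1}=Y_t=0).
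\]

\subsection{Treatment strategies and causal estimands}

A strategy $g$ removes censoring and draws the treatment in period $t$ from a known density $g_t(a|X_t)$. For discrete treatments this includes static, dynamic, deterministic and random strategies. The estimand is the counterfactual risk $\bbE(Y_T^g)$.

Let $R_t=1$ if $C_{t+1}=Y_t=0$ and $g_s(A_s|X_s)>0$ for all $s\le t$, and $R_t=0$ otherwise. Thus $R_t$ marks the individuals who are at risk, uncensored and compatible with $g$ after the treatment of period $t$. The corresponding indicator before treatment is $U_t=R_{t-1}(1-Y_t)$, with $U_0=1$. Any product containing a zero indicator is zero. On $\{R_t=1\}$ define
\[
\rho_t=\frac{g_t(A_t|X_t)}{e_t(A_t|X_t)},\qquad W_t=\prod_{s=0}^t\rho_s,\qquad W_{-1}=1 .
\]
For a deterministic strategy, $W_t=1/\pi_t$, where $\pi_t=\prod_{s\le t}e_s(A_s|X_s)$ is the \emph{cumulative score}.

\subsection{Assumptions and the g-formula}

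\begin{assumption}[\emph{Consistency and sequential ignorability}]\label{asp:causal}
For each deterministic rule that $g$ can follow, the observed and counterfactual variables agree for as long as the rule is followed. Among followers at risk, the future counterfactual outcomes are independent of $(A_t,C_{t+1})$ given $X_t$.
\end{assumption}

\begin{assumption}[\emph{Positivity}]\label{asp:pos}
At every history $x$ compatible with $g$, $g_t(a|x)>0$ implies $e_t(a|x)>0$.
\end{assumption}

Starting from $V_T=0$, define the \emph{prognostic scores}
\begin{align*}
Q_t(x,a)&=\bbE\{Y_{t+1}+(1-Y_{t+1})V_{t+1}(X_{t+1})\,|\,X_t=x,A_t=a,R_t=1\},\\
V_t(x)&=\int Q_t(x,a)g_t(a|x)\,\rmd a ,
\end{align*}
and omit the arguments when they are $(X_t,A_t)$ or $X_t$. The classical g-formula is $\psi=\bbE(V_0)$, and it equals $\bbE(Y_T^g)$ under Assumptions~\ref{asp:causal} and~\ref{asp:pos} \citep{Robins1986,Young2011}. For continuous treatments this interpretation needs further regularity \citep{Gill2001}. All our theorems concern the observed-data functional $\psi$. Assumption~\ref{asp:causal} can therefore be replaced by any condition that identifies the risk with $\psi$, such as the weak sequential ignorability of \citet{Chen2024}. Assumption~\ref{asp:pos} is in force throughout.

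\section{A complete class of Markov g-formulas}\label{sec:markov}

A \emph{state} is a sequence $S_t=s_t(X_t,A_t)$, where the $s_t$ are arbitrary measurable maps into standard Borel spaces. Let $A_t^*$ be an auxiliary draw from $g_t(\cdot|X_t)$, independent of everything else given $X_t$, and put $S_t^*=s_t(X_t,A_t^*)$. For a deterministic strategy this just evaluates the summary at the prescribed treatment, as is done for generalized propensity scores \citep{Hirano2004}. Define the reduced hazard and the transition kernel by
\begin{align*}
\lambda_t^S(s)&=\bbP(Y_{t+1}=1|S_t=s,R_t=1),\\
K_t(s,\cdot)&=\bbP(Y_{t+1}=0,\ S_{t+1}^*\in\cdot\,|S_t=s,R_t=1).
\end{align*}
Both are unweighted conditional laws. Let $\nu_0$ be the law of $S_0^*$, and let $\nu_{t+1}=\nu_tK_t$. The \emph{Markov g-formula} is
\begin{equation}\label{eq:markov}
\Psi(S)=\sum_t\int\lambda_t^S\,\rmd\nu_t
=\sum_t\int\nu_0(\rmd z_0)K_0(z_0,\rmd z_1)\cdots K_{t-1}(z_{t-1},\rmd z_t)\lambda_t^S(z_t).
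\end{equation}
We do not assume that $S_t$ is a Markov process. A state may contain any part of its own past, so \eqref{eq:markov} includes g-formulas with any amount of memory.

To describe the error of \eqref{eq:markov}, write $\bbE_t$, $\Var_t$ and $\Cov_t$ for moments conditional on $S_t$ and $R_t=1$, and let $\mu_t=\bbP(S_t\in\cdot\,,R_t=1)$. Define the \emph{implied weights}
\[
\omega_{-1}=1,\qquad \omega_t=\bbE_t(\omega_{t-1}\rho_t).
\]
This is the recursion of marginalized importance sampling \citep{Xie2019}, applied to the summary. Each $\omega_t$ is a positive function of $S_t$.

\begin{theorem}\label{thm:bias}
For every state, $\rmd\nu_t/\rmd\mu_t=\omega_t$, so \eqref{eq:markov} does not depend on the versions of the conditional laws. Moreover, $\Psi(S)=\sum_t\bbE(R_t\omega_tY_{t+1})$ and
\begin{equation}\label{eq:bias}
\Psi(S)-\psi=-\sum_t\bbE\{R_t\Cov_t(\omega_{t-1}\rho_t,\,Q_t)\}.
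\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:bias}. For $T=1$, \eqref{eq:bias} is the covariance expression for the bias of a representation \citep{DAmour2021,Clivio2024}.

A balancing score is useful because it works whatever the outcome mechanism is. Accordingly, let $\calP_Y$ be the set of laws obtained from $P$ by replacing the hazards with arbitrary measurable functions into $[0,1]$. The maps $s_t$ are held fixed as the law varies. Let
\[
d_t=\inf_{\varphi}\bbE\{R_t|W_t-\varphi(S_t)|\},
\]
with the infimum over measurable $\varphi$ and the expectation under $P$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $S$ be any state.
\begin{enumerate}
\item[(a)] Under $P$, $|\Psi(S)-\psi|\le\sum_td_t$.
\item[(b)] Under some law in $\calP_Y$, $|\Psi(S)-\psi|\ge\frac12\max_td_t$.
\item[(c)] Suppose that the hazards of $P$ are less than one. Then $\Psi(S)=\psi$ throughout $\calP_Y$ if and only if, for every $t$, $W_t$ is almost surely a function of $S_t$ on $\{R_t=1\}$.
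\end{enumerate}
In particular, the scalar state $S_t=W_t$ is always exact, and it is the coarsest state that is exact for all hazards.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To recover Theorem 3 of \citet{Chen2024}, take $S_t=(\overline b_t,\overline A_t)$, where $\overline b_t$ is a history of balancing scores that includes the tailoring variables. Balance makes the denominators of $\rho_0,\ldots,\rho_t$ functions of $S_t$, and the tailoring variables do the same for the numerators. Hence every $d_t$ is zero. The kernel $K_t$ factors into a survival probability, the conditional law of $b_{t+1}$ and $g_{t+1}$, which turns \eqref{eq:markov} into their formula.

Theorem~\ref{thm:main} shows that neither the histories nor the tailoring variables are needed. For a deterministic strategy, however complicated, one models only the event and the next cumulative score, given the current value $\pi_t\in(0,1]$, among followers. Since $W_t$ does not depend on $T$, the partial sums in \eqref{eq:markov} give the entire counterfactual risk curve.

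The period can be removed from the state as well. Take $S_t=W_t$ and add two absorbing states, \emph{event} and \emph{exit}. Extend $K_t$ to send mass $\lambda_t^S$ to event and, when $t=T-1$, all remaining mass to exit. With $\mu=\sum_t\mu_t$, the transition law in the pooled person-period data is $K=\sum_t(\rmd\mu_t/\rmd\mu)K_t$.

\begin{corollary}\label{cor:pool}
The time-homogeneous chain with initial law $\nu_0$ and kernel $K$ is absorbed after at most $T$ steps on average. Run until absorption, it ends at event with probability $\psi$.
\end{corollary}

No stationarity of the data is required. Theorem~\ref{thm:main} also settles when old scores can be compressed into a sum.

\begin{corollary}\label{cor:log}
Consider a binary treatment and the strategy ``always treat'', and write $e_t=e_t(1|X_t)$. Let $k\ge0$, let $T\ge k+2$, and let $\chi:(0,1)\to\mathbb R$ be continuous and strictly monotone. The state
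\[
S_t=\Big(\sum_{s\le t-k}\chi(e_s),\ e_{t-k+1},\ldots,e_t\Big),
\]
with negative indices omitted, is exact for every law with scores in $(0,1)$ if and only if $\chi$ is an affine function of the logarithm.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The sum-and-lag summary that \citet{Chen2024} offer as a parsimonious working model uses logits. It is biased in general, and replacing logits by logarithms makes it exact in \eqref{eq:markov}.

We next exchange the roles of treatment and outcome. Let $\calP_A$ be the set of laws obtained from $P$ by changing the treatment and censoring mechanisms, subject to Assumption~\ref{asp:pos}.

\begin{theorem}\label{thm:dual}
$\Psi(S)=\psi$ throughout $\calP_A$ if and only if, for every $t$, $Q_t$ is almost surely a function of $S_t$ on $\{R_t=1\}$.
\end{theorem}

Theorem~\ref{thm:dual} gives a longitudinal version, with a converse, of adjustment for a prognostic score \citep{Hansen2008}. Together with Theorem~\ref{thm:main}(c), it shows that a fixed state protected against both kinds of change must determine the pair $(W_t,Q_t)$. For a point treatment, matching on working versions of the two scores is doubly robust \citep{Antonelli2018}. With several periods, a working version of $(W_t,Q_t)$ can fail when the correct model differs between periods (Section~\ref{sec:num}). The remedy is to carry forward the implied weight in place of the working weight.

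\begin{theorem}\label{thm:dr}
Let $\widetilde e_t>0$ and $\widetilde Q_t\in[0,1]$ be arbitrary working functions, and let $\widetilde\rho_t=g_t(A_t|X_t)/\widetilde e_t(A_t|X_t)$. Define recursively
\begin{equation}\label{eq:drstate}
S_t=(\omega_{t-1}\widetilde\rho_t,\ \widetilde Q_t).
\end{equation}
With $\|h\|_t^2=\bbE(R_th^2)$ and $0\cdot\infty=0$,
\[
|\Psi(S)-\psi|\le\sum_t\|\omega_{t-1}(\widetilde\rho_t-\rho_t)\|_t\,\|\widetilde Q_t-Q_t\|_t .
\]
In particular, $\Psi(S)=\psi$ in all $2^T$ cases in which, for each $t$, either $\widetilde e_t=e_t$ or $\widetilde Q_t=Q_t$.
\end{theorem}

The definition is not circular, because $\omega_{t-1}=\rmd\nu_{t-1}/\rmd\mu_{t-1}$ is determined by the chain up to period $t-1$. For the same reason it requires no knowledge of the true scores. Theorems~\ref{thm:dual} and~\ref{thm:dr} are proved in Appendix~\ref{app:dual}.

\section{Bayesian inference with the Markov g-formula}\label{sec:bayes}

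Section~\ref{sec:impl} discretizes the state \eqref{eq:drstate}, and Section~\ref{sec:post} studies the resulting posterior. We observe $N$ independent individuals, and $P$, $g$ and $T$ are fixed as $N\to\infty$.

\subsection{A finite-state implementation}\label{sec:impl}

Split the sample into a fixed number (at least two) of folds of equal size $n$, and choose a block size $m$. The following modules are applied to each fold. A subscript $i$ or $j$ denotes an individual in that fold, $I_t=\{i:U_{ti}=1\}$, $J_t=\{i:R_{ti}=1\}$, and $J_{-1}$ is the whole fold. Modules 2 and 3 alternate over $t=0,\ldots,T-1$, starting from $\widehat\omega_{-1,i}=1$.

\begin{enumerate}
\item \emph{Scores.} Fit $\widehat e_t$ and $\widehat Q_t$ on the other folds, by any method.

\item \emph{States.} For each treatment $a$, list the $j\in I_t$ with $g_t(a|X_{tj})>0$, and attach to $j$ the point
\[
\big(\widehat\omega_{t-1,j}\,g_t(a|X_{tj})/\widehat e_t(a|X_{tj}),\ \widehat Q_t(X_{tj},a)\big).
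\]
Divide the first coordinate by its maximum over the list. Order the points by the time at which Hilbert's space-filling curve first visits them, breaking ties by index; this ordering is borrowed from \citet{Gerber2015}. Cut the list into consecutive \emph{blocks} of between $m$ and $2m$ members.

For a block $c$ of this list, put $g_{cj}=g_t(a|X_{tj})$. Its \emph{donors} are the members with $A_{ti}=a$ and $C_{t+1,i}=0$. Every $i\in J_t$ is a donor of exactly one block. For $j\in c$, let $D_{cj}$ be the set of all donors of $c$ (the \emph{plain} version) or of all donors other than $j$ (the \emph{leave-one-out} version).

\item \emph{Propagation.} For an array of positive numbers $G=(G_{ti})_{t\ge-1}$, put $M_{-1,i}=nG_{-1,i}/\sum_kG_{-1,k}$. For a donor $i$ of block $c$ in period $t$, put
\begin{equation}\label{eq:mass}
M_{ti}=\sum_{j\in c:\ i\in D_{cj}}M_{t-1,j}\,g_{cj}\,\frac{G_{ti}}{\sum_{k\in D_{cj}}G_{tk}} .
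\end{equation}
Let $\widehat\omega_{ti}$ be the value of $M_{ti}$ at $G\equiv1$.

\item \emph{Risk.} With the blocks fixed, compute $\widehat\Psi(G)=n^{-1}\sum_t\sum_{i\in J_t}M_{ti}Y_{t+1,i}$. Return zero if any step is undefined.
\end{enumerate}

A posterior draw $\psi^\circ$ is the average of $\widehat\Psi(G)$ over folds when the $G_{ti}$ are independent standard exponential variables. The posterior mean $\widehat\psi$ is the same average at $G\equiv1$. Each block passes on exactly the mass that it receives, so all draws lie in $[0,1]$.

The plain version is \eqref{eq:markov} with the blocks as states, evaluated at independent Bayesian bootstrap draws \citep{Rubin1981} of the baseline law and of the transition law out of each block. For a deterministic strategy, each row of the transition matrix is thus Dirichlet with the observed transition counts as parameters. The leave-one-out version differs only in that a simulated path never uses the same individual in two consecutive steps. As in \citet{Chen2024}, the estimated states are treated as given, so the procedure is quasi-Bayesian.

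\subsection{Posterior inference}\label{sec:post}

\begin{assumption}[\emph{Strong positivity}]\label{asp:strong}
The treatment takes finitely many values, and $\widehat Q_t\in[0,1]$. For some $\epsilon>0$, both $e_t(a|X_t)$ and $\widehat e_t(a|X_t)$ lie in $[\epsilon,1]$ whenever $U_t=1$ and $g_t(a|X_t)>0$.
\end{assumption}

With the fitted functions held fixed, let $\delta_{e,t}^2$ be the maximum over folds of
\[
\bbE\Big[U_t\sum_{a:\,g_t(a|X_t)>0}\{\widehat e_t(a|X_t)-e_t(a|X_t)\}^2\Big],
\]
and define $\delta_{Q,t}$ in the same way from $\widehat Q_t-Q_t$. Put $\alpha_t=\delta_{e,t}+\sqrt{m/N}$, $\beta_t=\delta_{Q,t}+\sqrt{m/N}$ and
\[
r_N=\sum_t\alpha_t\beta_t\quad\text{(leave-one-out)},\qquad r_N=\sum_t(\alpha_t+m^{-1})\beta_t\quad\text{(plain)}.
\]
Let $Z_t=Y_{t+1}+(1-Y_{t+1})V_{t+1}-Q_t$, $\phi_{-1}=V_0-\psi$ and $\phi_t=R_tW_tZ_t$. Then $\phi=\sum_{t=-1}^{T-1}\phi_t$ is the efficient influence function of $\psi$ in the nonparametric model \citep{Bang2005,Kennedy2019}, and $\sigma^2=\bbE(\phi^2)$ is the efficiency bound.

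\begin{theorem}\label{thm:bvm}
Suppose that Assumption~\ref{asp:strong} holds, $m/\log N\to\infty$ and $m/N\to0$. For either version:
\begin{enumerate}
\item[(a)] $\widehat\psi-\psi=O_P(N^{-1/2}+r_N)$ and $\psi^\circ-\widehat\psi=O_P(N^{-1/2})$.
\item[(b)] If also $\sigma>0$, all $\delta_{e,t}$ and $\delta_{Q,t}$ are $o_P(1)$, and $r_N=o_P(N^{-1/2})$, then $\widehat\psi-\psi$ equals the sample mean of $\phi$ up to $o_P(N^{-1/2})$, and
\[
\sup_x\Big|\bbP\{\sqrt N(\psi^\circ-\widehat\psi)\le x\,|\,\mathrm{data}\}-\Phi(x/\sigma)\Big|\to0\quad\text{in probability},
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bvm}. By (a), the posterior concentrates at $\psi$ whenever one of the two scores is estimated consistently in each period. By (b), equal-tailed credible intervals are asymptotically efficient confidence intervals.

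Suppose that the usual product condition $\sum_t\delta_{e,t}\delta_{Q,t}=o_P(N^{-1/2})$ holds. The plain version with $m=\lceil N^{1/3}\rceil$ then satisfies the rate conditions of (b) if every error is $o_P(N^{-1/6})$. The leave-one-out version with $m=\lceil\log^2N\rceil$ satisfies them if every error is $o_P(1/\log N)$. Apart from this logarithm, these are the standard rate conditions for cross-fitted augmented inverse probability weighting, and the choice of $m$ does not depend on the unknown rates. No smoothness of the scores or of the transition kernels is assumed, and no Donsker condition is needed.

\section{Numerical examples}\label{sec:num}

The following calculations are exact. In each, the strategy is ``always treat'', there is no censoring, and there are two equally likely baseline types. Events occur only in the last period, in every individual of the first type and in none of the second. Hence $\psi=1/2$.

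\paragraph{A valid state that is neither balancing nor Markov.} Let $T=3$, and let the two types have scores $(\frac14,\frac12,\frac14)$ and $(\frac12,\frac14,\frac12)$. Their cumulative scores are $(\frac14,\frac18,\frac1{32})$ and $(\frac12,\frac18,\frac1{16})$. The state $\pi_1$ is constant although $e_1$ is not, and $\pi_2$ is determined by $\pi_0$ but not by $\pi_1$. Half of the paths simulated from the scalar chain switch type and could never be observed. The chain nevertheless reaches each value of $\pi_2$ with probability $1/2$, so $\Psi(S)=1/2$.

\paragraph{Sums of logits.} In Corollary~\ref{cor:log}, let $\chi$ be the logit and $T=k+2$. Give the types $(e_0,e_1)=(0.1,0.9)$ and $(0.5,0.5)$, and let all later scores be $1/2$. The final state is the same for both types, so $\Psi(S)=0.09/(0.09+0.25)=9/34$, even though the scores are known.

\paragraph{The need for implied weights.} Let $T=2$, let $e_0$ be $1/4$ and $3/4$ for the two types, and let $e_1=1/2$. Take $\widetilde e_0=\widetilde e_1=\widetilde Q_1=1/2$ and $\widetilde Q_0=Q_0$, so that one working model is correct in each period. The state $(\prod_{s\le t}\widetilde\rho_s,\widetilde Q_t)$ is constant at $t=1$ and gives $\Psi(S)=1/4$. For the state \eqref{eq:drstate}, $\omega_0$ equals $4$ or $4/3$ according to type, and $\Psi(S)=1/2$.

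\section{Discussion}\label{sec:dis}

Balance in every period is sufficient for a reduced g-formula, but it is not necessary. Validity for all hazards requires exactly the cumulative weight, and validity for all treatment mechanisms requires exactly the prognostic score. Combining the two through the implied weights gives a generative model of fixed dimension that supports robust and efficient inference.

The reduction has limits. The scalar chain is specific to one strategy, and the two-dimensional chain also to one target period. The scores must still be learned from the full history. Theorem~\ref{thm:bvm} treats a fixed number of periods and finitely many treatments, and our proof gives constants that grow exponentially in $T$. Unlike the results of \citet{Schmidt2026}, it does not cover strategies defined through the unknown propensity score. We have not studied finite-sample performance by simulation. Inference for long follow-up and for continuous treatments are natural next steps.

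\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:bias}}\label{app:bias}

Conditioning on $X_t$ and using Assumption~\ref{asp:pos} gives, for every measurable $h\ge0$,
\begin{equation}\label{eq:com}
\bbE\{U_th(X_t,A_t^*)\}=\bbE\{R_t\rho_th(X_t,A_t)\}.
\end{equation}
Note that $X_t$ contains $(X_{t-1},A_{t-1})$. Induction with \eqref{eq:com} shows that $\bbE(R_tW_t)\le1$ and $\bbE(R_t\omega_t)\le1$.

Let $w_{-1}=1$, and let $w_t=w_t(X_t,A_t)\ge0$ satisfy $\bbE(R_tw_t)<\infty$. By the definition of $Q_t$,
\[
\bbE(R_tw_tY_{t+1})=\bbE(R_tw_tQ_t)-\bbE(U_{t+1}w_tV_{t+1}).
\]
By \eqref{eq:com}, $\bbE(U_tw_{t-1}V_t)=\bbE(R_tw_{t-1}\rho_tQ_t)$, which equals $\psi$ at $t=0$. Summing over $t$ gives
\begin{equation}\label{eq:tel}
\sum_t\bbE(R_tw_tY_{t+1})-\psi=\sum_t\bbE\{R_t(w_t-w_{t-1}\rho_t)Q_t\}.
\end{equation}
The choice $w_t=W_t$ yields the familiar identity $\psi=\sum_t\bbE(R_tW_tY_{t+1})$.

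Now let $t=0$, or suppose that $\rmd\nu_{t-1}=\omega_{t-1}\rmd\mu_{t-1}$. For $h\ge0$, the definition of $\nu_t$ and \eqref{eq:com} give
\[
\int h\,\rmd\nu_t=\bbE\{U_t\omega_{t-1}h(S_t^*)\}=\bbE\{R_t\omega_{t-1}\rho_th(S_t)\}=\bbE\{R_t\omega_th(S_t)\}.
\]
Hence $\rmd\nu_t=\omega_t\rmd\mu_t$ for all $t$, and $\int\lambda_t^S\rmd\nu_t=\bbE(R_t\omega_tY_{t+1})$. Taking $w_t=\omega_t$ in \eqref{eq:tel} and conditioning on $S_t$ proves \eqref{eq:bias}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

(a) Let $Q_t^S(s)\in[0,1]$ be the probability that the chain, started from $s$ in period $t$, has an event by period $T$. Thus $Q_t^S=\lambda_t^S+K_tQ_{t+1}^S$, where terms involving $Q_T^S$ are zero. The residual
\[
\xi_t=Y_{t+1}+(1-Y_{t+1})Q_{t+1}^S(S_{t+1}^*)-Q_t^S(S_t)
\]
satisfies $|\xi_t|\le1$ and $\bbE_t(\xi_t)=0$. By \eqref{eq:com},
\[
\bbE\{U_tW_{t-1}Q_t^S(S_t^*)\}=\bbE\{R_tW_tQ_t^S(S_t)\},
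\]
and at $t=0$ both sides equal $\Psi(S)$. The following sum therefore telescopes:
\[
\sum_t\bbE(R_tW_t\xi_t)=\sum_t\bbE(R_tW_tY_{t+1})-\Psi(S)=\psi-\Psi(S).
\]
Subtracting an integrable function of $S_t$ from $W_t$ does not change the $t$th term on the left. That term is thus at most $d_t$ in absolute value.

(b) Fix $t$. Keep $\lambda_0,\ldots,\lambda_{t-1}$, set the hazards after $\lambda_t$ to zero, and let $\lambda_t$ vary. By Theorem~\ref{thm:bias},
\[
\Psi(S)-\psi=\sum_{s<t}\bbE\{R_s(\omega_s-W_s)\lambda_s\}+\bbE\{R_t(\omega_t-W_t)\lambda_t\}.
\]
The first sum, the functions $\omega_t$ and $W_t$, and the law of $(X_t,A_t)$ on $\{R_t=1\}$ are the same as under $P$. The choices $\lambda_t=\one(\omega_t>W_t)$ and $\lambda_t=\one(\omega_t<W_t)$ give errors that differ by $\bbE(R_t|\omega_t-W_t|)\ge d_t$. One of the two errors is at least $d_t/2$ in absolute value.

(c) Suppose that the formula is exact throughout $\calP_Y$. Then every $d_t$ is zero by (b). The integrable functions of $S_t$ form a closed subspace of $L^1$, so $W_t$ is such a function on $\{R_t=1\}$.

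Conversely, under hazards $\lambda_s'$ the law of $(X_t,A_t)$ on $\{R_t=1\}$ has density $\prod_{s<t}(1-\lambda_s')/(1-\lambda_s)$ with respect to its law under $P$. The function $W_t$ is unchanged. An almost sure identity $W_t=\varphi(S_t)$ therefore persists throughout $\calP_Y$, and (a) applies to each law. \qed

\subsection{Proofs of Corollaries~\ref{cor:pool} and~\ref{cor:log}}\label{app:cor}

For $S_t=W_t$, induction gives $\omega_t=W_t$, so $\nu_t(\rmd w)=w\mu_t(\rmd w)$. The density $w$ is the same in every period. Hence $\nu=\sum_t\nu_t$ satisfies $\nu K=\sum_t\nu_tK_t$. It follows that $\nu=\nu_0+\nu K$ on $(0,\infty)$, and that $\nu K$ gives mass $\psi$ to event and $1-\psi$ to exit.

Let $\nu'$ be the restriction of $\sum_{k\ge0}\nu_0K^k$ to $(0,\infty)$, which is the expected occupation measure of the pooled chain. Induction on the partial sums gives $\nu'\le\nu$. In particular the chain visits a $\mu$-null set with probability zero, and its expected lifetime is at most $\nu\{(0,\infty)\}\le T$. Its absorption probabilities satisfy $\nu'K(\text{event})\le\psi$ and $\nu'K(\text{exit})\le1-\psi$. They add to one, so both inequalities are equalities. This proves Corollary~\ref{cor:pool}.

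If $\chi$ is an affine function of the logarithm, the state in Corollary~\ref{cor:log} determines $\pi_t$, and Theorem~\ref{thm:main}(a) applies. Conversely, given $x,y\in(0,1)$, choose $z$ with $2\chi(z)=\chi(x)+\chi(y)$. Consider two baseline types with $(e_0,e_1)=(x,y)$ and $(z,z)$, all later scores equal to $1/2$, and zero hazards. Then $S_{k+1}$ is constant, and Theorem~\ref{thm:main}(c) forces $xy=z^2$. Thus $2\chi(\sqrt{xy})=\chi(x)+\chi(y)$ for all $x,y$. The function $\chi\circ\exp$ is continuous and preserves midpoints, so it is affine. \qed

\subsection{Proofs of Theorems~\ref{thm:dual} and~\ref{thm:dr}}\label{app:dual}

All laws in $\calP_A$ have the same functions $Q_t$ and the same null sets for $(X_t,A_t)$ on $\{R_t=1\}$. If $Q_t$ is a function of $S_t$, the $t$th term of \eqref{eq:bias} therefore vanishes throughout $\calP_A$. This proves sufficiency in Theorem~\ref{thm:dual}.

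For necessity, let $t$ be the last period in which $Q_t$ is not a function of $S_t$. Replace $e_t$ by $e_t(1+Q_t)/2$, which can be done by additional censoring. The later terms of \eqref{eq:bias} remain zero, and the earlier terms are unchanged. Period $t$ contributes
\[
\int\bbE_t(Q_t)\,\rmd\nu_t-\bbE(U_t\omega_{t-1}V_t)
\]
to $\Psi(S)-\psi$. Neither $\nu_t$ nor the second expectation involves $e_t$. The integrand changes to
\[
\frac{\bbE_t\{Q_t(1+Q_t)\}}{\bbE_t(1+Q_t)}=\bbE_t(Q_t)+\frac{\Var_t(Q_t)}{1+\bbE_t(Q_t)} .
\]
The variance is positive on a set of positive $\mu_t$-measure, and $\rmd\nu_t/\rmd\mu_t>0$. The error thus strictly increases, and it cannot be zero under both laws.

For Theorem~\ref{thm:dr}, both $\omega_{t-1}\widetilde\rho_t$ and $\widetilde Q_t$ are functions of $S_t$. The covariance in \eqref{eq:bias} then equals $\Cov_t\{\omega_{t-1}(\rho_t-\widetilde\rho_t),\,Q_t-\widetilde Q_t\}$. It vanishes if either argument does, and the Cauchy--Schwarz inequality gives the bound. \qed

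\subsection{Proof of Theorem~\ref{thm:bvm}}\label{app:bvm}

We work with one fold until the last step. The symbol $\lesssim$ hides constants that depend only on $\epsilon$, $T$ and the numbers of treatments and folds. Let $\calF_t$ be generated by the other folds and by everything recorded in this fold before the treatments of period $t$. The blocks of period $t$ are $\calF_t$-measurable.

Within a block $c$ for period $t$ and treatment $a$, write
\[
p_j=e_t(a|X_{tj}),\qquad q_j=Q_t(X_{tj},a),\qquad u_j=\widehat\omega_{t-1,j}g_{cj},\qquad v_j=u_j/p_j ,
\]
and let $B_j$ indicate that $j$ is a donor. Given $\calF_t$, the $B_j$ in one list are independent Bernoulli$(p_j)$ variables. Let $\bar q_c$ be the block mean of $q$, and put
\[
\ssq_c(q)=\sum_{j\in c}(q_j-\bar q_c)^2=\frac1{2|c|}\sum_{i,j\in c}(q_i-q_j)^2 .
\]
Define $\ssq_c(v)$ likewise. Sums over $c$ range over the blocks of the period under consideration.

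\paragraph{Step 1: a regular event.} Let $\calE_t$ be the event that, up to period $t$, every nonempty list has at least $m$ members and every $|D_{cj}|\ge\epsilon m/4$. Each list size is binomial with a fixed success probability. Since $m=o(n)$, it is either zero almost surely or at least $m$ with probability tending to one. By Chernoff's bound, given $\calF_t$, a block has fewer than $\epsilon m/2$ donors with probability at most $e^{-\epsilon m/8}$. There are $O(n)$ blocks and $m/\log n\to\infty$, so $\bbP(\calE_{T-1})\to1$.

We may therefore set $M_{ti}=0$ off $\calE_t$. This keeps $M_{ti}$ a function of $G$, $\calF_t$ and the pairs $(A_{tj},C_{t+1,j})$. By \eqref{eq:mass}, $\max_i\widehat\omega_{ti}\le(8/\epsilon)\max_j\widehat\omega_{t-1,j}$, so all $\widehat\omega_{ti}$, $u_j$ and $v_j$ are bounded by a constant. Pathwise bounds below refer to the regular events. Moments given $\calF_t$ are computed on the $\calF_t$-measurable event that $\calE_{t-1}$ holds and the nonempty lists of period $t$ have at least $m$ members.

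\paragraph{Step 2: variation within blocks.} Hilbert's curve is a surjection $\mathfrak h:[0,1]\to[0,1]^2$ with $\|\mathfrak h(x)-\mathfrak h(y)\|^2\le20|x-y|$. Indeed, it maps consecutive intervals of the $4^{-k}$-grid onto adjacent squares of side $2^{-k}$ \citep{Sagan1994}. The blocks of one list occupy parameter intervals with disjoint interiors, so their squared diameters sum to at most $20$. Undoing the rescaling costs a constant factor. The within-block sums of squares of the two \emph{fitted} coordinates therefore total $O(m)$.

The fitted coordinates differ from $v_j$ and $q_j$ by at most a constant times $|\widehat e_t-e_t|$ and $|\widehat Q_t-Q_t|$, respectively, evaluated at $(X_{tj},a)$. Markov's inequality, conditionally on the other folds, now gives
\begin{equation}\label{eq:ss}
\sum_c\ssq_c(v)=O_P(n\alpha_t^2),\qquad\sum_c\ssq_c(q)=O_P(n\beta_t^2).
\end{equation}

\paragraph{Step 3: decomposition.} Substitute $Y_{t+1}=Z_t+Q_t-(1-Y_{t+1})V_{t+1}$ into $\widehat\Psi(G)$, and use $\sum_iM_{-1,i}=n$. For every $G$,
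\begin{equation}\label{eq:dec}
n\{\widehat\Psi(G)-\psi\}=\sum_iM_{-1,i}\phi_{-1,i}+\sum_t\sum_{i\in J_t}M_{ti}Z_{ti}+\sum_t\Delta_t(G),
\end{equation}
where
\[
\Delta_t(G)=\sum_{i\in J_t}M_{ti}Q_{ti}-\sum_{j\in I_t}M_{t-1,j}V_{tj}.
\]
Given $G$, $\calF_t$ and all $(A_{tj},C_{t+1,j})$, the $Z_{ti}$ with $i\in J_t$ are independent, centered and bounded by one. For any coefficients $h_i$ determined by these conditioning variables, Chebyshev's inequality therefore gives
\begin{equation}\label{eq:mart}
\sum_{i\in J_t}h_iZ_{ti}=O_P\Big\{\Big(\sum_{i\in J_t}h_i^2\Big)^{1/2}\Big\}.
\end{equation}

\paragraph{Step 4: the remainder at $G\equiv1$.} On $\calE_t$ we have $\Delta_t(1)=\sum_c\Delta_c$, where
\[
\Delta_c=\sum_{i,j\in c,\ i\ne j}u_j(q_i-q_j)\frac{B_i}{|D_{cj}|}.
\]
We use this expression off $\calE_t$ as well, with $0/0=0$. Let $\Sigma_{ij}=\sum_{k\in c\setminus\{i,j\}}B_k$ and $\gamma_{ij}=\bbE\{(1+\Sigma_{ij})^{-1}|\calF_t\}$. The variable $\Sigma_{ij}$ stochastically dominates a binomial variable with parameters $|c|-2$ and $\epsilon$. Direct summation for that binomial law gives
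\begin{equation}\label{eq:binom}
\gamma_{ij}\le\frac1{\epsilon(|c|-1)},\qquad
\bbE\Big\{\frac1{(1+\Sigma_{ij})(2+\Sigma_{ij})}\Big|\calF_t\Big\}\le\frac1{\epsilon^2|c|(|c|-1)} .
\end{equation}

In the leave-one-out version, $\bbE(B_i/|D_{cj}|\,\mid\calF_t)=p_i\gamma_{ij}$. Since $u_j=p_jv_j$ and $\gamma_{ij}=\gamma_{ji}$, pairing $(i,j)$ with $(j,i)$ gives
\[
\bbE(\Delta_c|\calF_t)=-\frac12\sum_{i\ne j}\gamma_{ij}p_ip_j(v_i-v_j)(q_i-q_j).
\]
By \eqref{eq:binom} and the Cauchy--Schwarz inequality, this is $\lesssim\{\ssq_c(v)\ssq_c(q)\}^{1/2}$ in absolute value. By \eqref{eq:ss}, the sum over blocks is $O_P(n\alpha_t\beta_t)$.

In the plain version, $\gamma_{ij}$ is replaced by $\bbE\{(1+B_j+\Sigma_{ij})^{-1}|\calF_t\}$. This is no larger than $\gamma_{ij}$, and by \eqref{eq:binom} the difference is $O(m^{-2})$. The additional contribution to the conditional mean is
\[
\lesssim m^{-2}\sum_c\sum_{i,j\in c}|q_i-q_j|\lesssim m^{-1}\sum_c\sum_{j\in c}|q_j-\bar q_c|=O_P(n\beta_t/m).
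\]

In both versions, the Cauchy--Schwarz inequality over $j$ and Jensen's inequality over $D_{cj}$ give $\Delta_c^2\lesssim m\sum_{i\ne j}(q_i-q_j)^2B_i/|D_{cj}|$. Hence $\bbE(\Delta_c^2|\calF_t)\lesssim m\ssq_c(q)$. Blocks of one list are conditionally independent, and the number of lists is fixed. So $\sum_c\Delta_c$ differs from its conditional mean by $O_P(\sqrt{mn}\,\beta_t)$, and $\sqrt{mn}\lesssim n\alpha_t$. We conclude that
\begin{equation}\label{eq:rem}
\sum_t\Delta_t(1)=O_P(nr_N).
\end{equation}
Since the $\widehat\omega_{ti}$ are bounded, \eqref{eq:dec}, \eqref{eq:mart} and \eqref{eq:rem} prove the first claim of (a).

\paragraph{Step 5: a posterior variance bound.} Let $G$ be exponential, and write $\bbE^\circ$ and $\Var^\circ$ for moments given the data. Independence over periods and exchangeability within $D_{cj}$ give $\bbE^\circ(M_{ti})=\widehat\omega_{ti}$. We claim that, for $t\ge-1$ and any data-dependent numbers $h_i$,
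\begin{equation}\label{eq:var}
\Var^\circ\Big(\sum_{i\in J_t}M_{ti}h_i\Big)\lesssim\sum_{i\in J_t}h_i^2 .
\end{equation}
An average of $k$ numbers $h_i$ with flat Dirichlet weights has variance at most $k^{-2}\sum h_i^2$. This proves the case $t=-1$.

Assume the claim for $t-1$. Write
\[
\sum_{i\in J_t}M_{ti}h_i=\sum_c\sum_{j\in c}M_{t-1,j}g_{cj}\zeta_{cj},
\]
where $\zeta_{cj}$ is the Dirichlet average of $h$ over $D_{cj}$. Let $\|h\|_c^2$ be the sum of $h_i^2$ over the donors of $c$. Then
\[
\Var^\circ(\zeta_{cj})\lesssim m^{-2}\|h\|_c^2,\qquad(\bbE^\circ\zeta_{cj})^2\lesssim m^{-1}\|h\|_c^2 .
\]
Condition on the multipliers of the earlier periods. Distinct blocks have disjoint sets of donors and contribute independently. By Minkowski's inequality within each block, the conditional variance is $\lesssim\sum_c(\sum_{j\in c}M_{t-1,j})^2m^{-2}\|h\|_c^2$. The induction hypothesis and the bound on $\widehat\omega$ give $\bbE^\circ(\sum_{j\in c}M_{t-1,j})^2\lesssim m^2$. The expected conditional variance is therefore $\lesssim\sum_ih_i^2$.

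The conditional mean is $\sum_{j\in I_t}M_{t-1,j}h_j'$, with $h_j'=\sum_{c\ni j}g_{cj}\bbE^\circ\zeta_{cj}$. Since $\sum_{c\ni j}g_{cj}=1$,
\[
\sum_j(h_j')^2\le\sum_c\sum_{j\in c}(\bbE^\circ\zeta_{cj})^2\lesssim\sum_ih_i^2 .
\]
As $I_t\subseteq J_{t-1}$, the induction hypothesis bounds the variance of the conditional mean. This proves \eqref{eq:var}.

Taking $h_i=Y_{t+1,i}$ proves the second claim of (a). Next, each block conserves mass, so $\Delta_t(G)$ is unchanged when $q_j$ is replaced by $q_j-\bar q_c$ throughout every block. Applying \eqref{eq:var} to its two sums, and then \eqref{eq:ss}, gives
\begin{equation}\label{eq:rem2}
\Delta_t(G)-\Delta_t(1)=O_P(\sqrt n\,\beta_t).
\end{equation}

\paragraph{Step 6: convergence of the weights.} Assume now the conditions of (b). We show that, both for $G\equiv1$ and for exponential $G$,
\begin{equation}\label{eq:wts}
\sum_{i\in J_t}(M_{ti}-G_{ti}W_{ti})^2=o_P(n).
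\end{equation}
Let $\widetilde v_c=\sum_{j\in c}u_j/\sum_{j\in c}p_j$, the $p$-weighted mean of $v$ in block $c$. For a donor $i$ of $c$, both versions give $\widehat\omega_{ti}=\sum_{j\in c}u_j/\sum_{j\in c}B_j+O(1/m)$. Thus
\[
|\widehat\omega_{ti}-\widetilde v_c|\lesssim m^{-1}\Big\{1+\Big|\sum_{j\in c}(B_j-p_j)\Big|\Big\},
\]
and the right side has conditional mean square $O(1/m)$. A weighted mean minimizes the weighted sum of squares, so $\sum_{i\in c}(v_i-\widetilde v_c)^2\le\epsilon^{-1}\ssq_c(v)$. Also, $|v_i-W_{ti}|\le\epsilon^{-1}|\widehat\omega_{t-1,i}-W_{t-1,i}|$ for donors. Combining these bounds gives
\[
\sum_{i\in J_t}(\widehat\omega_{ti}-W_{ti})^2\lesssim\sum_{i\in J_{t-1}}(\widehat\omega_{t-1,i}-W_{t-1,i})^2+O_P(n/m+n\alpha_t^2).
\]
Induction proves \eqref{eq:wts} for $G\equiv1$.

For exponential $G$, Chernoff's bound and a union bound show that $|D_{cj}|^{-1}\sum_{k\in D_{cj}}G_{tk}\to1$ in probability, uniformly over $c$ and $j$. Hence $M_{ti}=\{1+o_P(1)\}G_{ti}\Theta_i$ uniformly in $i$, where
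\[
\Theta_i=\sum_{j\in c:\ i\in D_{cj}}M_{t-1,j}g_{cj}/|D_{cj}| .
\]
Given the data, $\Theta_i$ is independent of $G_{ti}$ and has mean $\widehat\omega_{ti}$. By \eqref{eq:var}, its variance is $O(1/m)$. Therefore $\sum_iG_{ti}^2\Theta_i^2=O_P(n)$, and
\[
\bbE^\circ\sum_{i\in J_t}G_{ti}^2(\Theta_i-W_{ti})^2\lesssim n/m+\sum_{i\in J_t}(\widehat\omega_{ti}-W_{ti})^2=o_P(n).
\]
This proves \eqref{eq:wts} for exponential $G$.

\paragraph{Step 7: conclusion.} Insert \eqref{eq:rem} and \eqref{eq:rem2} into \eqref{eq:dec}. Apply \eqref{eq:mart} with $h_i=M_{ti}-G_{ti}W_{ti}$, and use \eqref{eq:wts} and $n^{-1}\sum_iG_{-1,i}\to1$. After averaging over the folds, we obtain for both choices of $G$ an error of the form
\[
N^{-1}\sum_{i=1}^N\sum_{t=-1}^{T-1}G_{ti}\phi_{ti}+o_P(N^{-1/2}).
\]
For $G\equiv1$ this is the stated expansion of $\widehat\psi-\psi$. Subtracting the two expansions gives
\[
\sqrt N(\psi^\circ-\widehat\psi)=N^{-1/2}\sum_{i=1}^N\sum_{t=-1}^{T-1}(G_{ti}-1)\phi_{ti}+o_P(1).
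\]
Given the data, the leading term is a sum of independent centered variables with total variance $N^{-1}\sum_{i,t}\phi_{ti}^2$, which converges in probability to $\sum_{t=-1}^{T-1}\bbE(\phi_t^2)$. The variables $\phi_{-1},\ldots,\phi_{T-1}$ are martingale differences, so this limit is $\sigma^2$. They are bounded, so the Berry--Esseen theorem gives the normal approximation uniformly in $x$. Finally, by Markov's inequality, the conditional probability that the remainder exceeds any fixed positive number in absolute value tends to zero in probability. This proves (b). \qed

\begin{thebibliography}{99}
\small
\bibitem[Achy-Brou et~al.(2010)]{Achy2010} Achy-Brou, A.~C., Frangakis, C.~E. and Griswold, M. (2010). Estimating treatment effects of longitudinal designs using regression models on propensity scores. \emph{Biometrics} 66, 824--833.
\bibitem[Amortila et~al.(2026)]{Amortila2026} Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
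\bibitem[Antonelli et~al.(2018)]{Antonelli2018} Antonelli, J., Cefalu, M., Palmer, N. and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. \emph{Biometrics} 74, 1171--1179.
\bibitem[Bang and Robins(2005)]{Bang2005} Bang, H. and Robins, J.~M. (2005). Doubly robust estimation in missing data and causal inference models. \emph{Biometrics} 61, 962--973.
\bibitem[Breunig et~al.(2025)]{Breunig2025} Breunig, C., Liu, R. and Yu, Z. (2025). Double robust Bayesian inference on average treatment effects. \emph{Econometrica} 93.
\bibitem[Chaudhari et~al.(2024)]{Chaudhari2024} Chaudhari, S., Deshpande, A., Castro da Silva, B. and Thomas, P.~S. (2024). Abstract reward processes: leveraging state abstraction for consistent off-policy evaluation. arXiv:2410.02172.
\bibitem[Chen et~al.(2024)]{Chen2024} Chen, X., Hu, L. and Li, F. (2024). A flexible Bayesian g-formula for causal survival analyses with time-dependent confounding. arXiv:2402.02306.
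\bibitem[Clivio et~al.(2024)]{Clivio2024} Clivio, O., Feller, A. and Holmes, C. (2024). Towards representation learning for weighting problems in design-based causal inference. arXiv:2409.16407.
\bibitem[D'Amour and Franks(2021)]{DAmour2021} D'Amour, A. and Franks, A. (2021). Deconfounding scores: feature representations for causal effect estimation with weak overlap. arXiv:2104.05762.
\bibitem[Derman and Strauch(1966)]{Derman1966} Derman, C. and Strauch, R.~E. (1966). A note on memoryless rules for controlling sequential control processes. \emph{Annals of Mathematical Statistics} 37, 276--278.
\bibitem[Gerber and Chopin(2015)]{Gerber2015} Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. \emph{Journal of the Royal Statistical Society B} 77, 509--579.
\bibitem[Gill and Robins(2001)]{Gill2001} Gill, R.~D. and Robins, J.~M. (2001). Causal inference for complex longitudinal data: the continuous case. \emph{Annals of Statistics} 29, 1785--1811.
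\bibitem[Hansen(2008)]{Hansen2008} Hansen, B.~B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95, 481--488.
\bibitem[Hao et~al.(2024)]{Hao2024} Hao, M., Su, P., Hu, L., Szab\'o, Z., Zhao, Q. and Shi, C. (2024). Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531.
\bibitem[Hirano and Imbens(2004)]{Hirano2004} Hirano, K. and Imbens, G.~W. (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}, 73--84. Wiley.
\bibitem[Kennedy(2019)]{Kennedy2019} Kennedy, E.~H. (2019). Nonparametric causal effects based on incremental propensity score interventions. \emph{Journal of the American Statistical Association} 114, 645--656.
\bibitem[Luedtke et~al.(2017)]{Luedtke2017} Luedtke, A.~R., Sofrygin, O., van der Laan, M.~J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.
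\bibitem[Ray and van der Vaart(2020)]{Ray2020} Ray, K. and van der Vaart, A. (2020). Semiparametric Bayesian causal inference. \emph{Annals of Statistics} 48, 2999--3020.
\bibitem[Robins(1986)]{Robins1986} Robins, J.~M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Mathematical Modelling} 7, 1393--1512.
\bibitem[Rosenbaum and Rubin(1983)]{Rosenbaum1983} Rosenbaum, P.~R. and Rubin, D.~B. (1983). The central role of the propensity score in observational studies for causal effects. \emph{Biometrika} 70, 41--55.
\bibitem[Rotnitzky et~al.(2017)]{Rotnitzky2017} Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.
\bibitem[Rubin(1981)]{Rubin1981} Rubin, D.~B. (1981). The Bayesian bootstrap. \emph{Annals of Statistics} 9, 130--134.
\bibitem[Sagan(1994)]{Sagan1994} Sagan, H. (1994). \emph{Space-Filling Curves}. Springer.
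\bibitem[Schmidt and Wikle(2026)]{Schmidt2026} Schmidt, T.~M. and Wikle, N.~B. (2026). Calibrated Bayesian inference for stochastic intervention effects. arXiv:2608.02924.
\bibitem[Uehara et~al.(2020)]{Uehara2020} Uehara, M., Huang, J. and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. In \emph{International Conference on Machine Learning}.
\bibitem[van der Laan and Kallus(2026a)]{vdL2026a} van der Laan, L. and Kallus, N. (2026a). Fitted occupancy-ratio evaluation without Bellman completeness. arXiv:2607.05375.
\bibitem[van der Laan and Kallus(2026b)]{vdL2026b} van der Laan, L. and Kallus, N. (2026b). Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858.
\bibitem[Xie et~al.(2019)]{Xie2019} Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. In \emph{Advances in Neural Information Processing Systems}.
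\bibitem[Yiu et~al.(2025)]{Yiu2025} Yiu, A., Fong, E., Holmes, C. and Rousseau, J. (2025). Semiparametric posterior corrections. \emph{Journal of the Royal Statistical Society B} 87.
\bibitem[Young et~al.(2011)]{Young2011} Young, J.~G., Cain, L.~E., Robins, J.~M., O'Reilly, E.~J. and Hern\'an, M.~A. (2011). Comparative effectiveness of dynamic treatment regimes: an application of the parametric g-formula. \emph{Statistics in Biosciences} 3, 119--143.
\bibitem[Zhou et~al.(2019)]{Zhou2019} Zhou, T., Elliott, M.~R. and Little, R.~J.~A. (2019). Penalized spline of propensity methods for treatment comparison. \emph{Journal of the American Statistical Association} 114, 1--19.
\end{thebibliography}

\end{document}
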